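# The complexity of descent in convex fuzzy multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many descent steps are needed to solve a fuzzy multiobjective problem when no α-level of any objective may deteriorate on the way. We assume that descent along a segment is decided by finitely many known endpoint functions, which are convex, continuously differentiable and have a bounded common initial sublevel set. Finitely many endpoints decide descent for triangular objectives, and for objectives of any shape that are gH-differentiable in all directions. Under these assumptions, one step always suffices to reach a weakly Pareto optimal point, and a descent to accuracy ε can be computed with work polynomial in the problem dimensions and in log(1/ε). Our main theorem shows that short descents are hard to compute. For every fixed k, it is PPAD-hard to find k monotone or objective-wise Armijo steps that reach inverse polynomial accuracy. This holds even for one fuzzy objective with many breakpoints. Moreover, for γ < 1/2 no polynomial-time method can guarantee O(log^γ(1/ε)) such steps, unless PPAD has quasi-polynomial algorithms. For convex quadratic objectives over a convex set, the same lower bound holds and O(log(1/ε)) steps suffice. Finally, if only a continuous gH-gradient is assumed, a deterministic method needs Ω(ε^(−1/2)) α-cuts, already in two variables.

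**2020 AMS Classification:** 90C29, 90C70, 90C60, 68Q17

**Keywords:** Fuzzy multiobjective optimization, Descent method, Line search, Iteration complexity, PPAD.

## 1. Introduction

A descent method for several objectives moves along line segments and improves all objectives at each move. The standard example is the steepest descent method of Fliege and Svaiter [5], which applies the Armijo test to each objective. With fuzzy objectives the requirement is stronger, because a fuzzy value improves only if both endpoints of every α-cut do.

Ghaznavi et al. [7] gave a Newton method for fuzzy multiobjective problems. Mondal and Ghosh [11] and Mondal et al. [12] developed steepest descent and Newton methods for interval objectives. Nagalo, Compaoré and Dalie [13] carried steepest descent over to the fuzzy case, one α-level at a time. They estimate its cost as $O(M\max\{mn,m^2\})$ for $m$ variables, $n$ objectives and $M$ iterations, but give no bound on $M$. This leaves two questions. Can a descent at all α-levels be computed in polynomial time? How small can $M$ be made by choosing better directions?

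For crisp objectives, iteration bounds are known for gradient descent [6] and for regularized Newton methods [19]. They grow like a power of $1/\varepsilon$ or depend on a condition number. Sampaio [16] proved lower bounds on the number of gradient evaluations. Bounds of that kind do not limit the number of steps of a method that knows the objectives completely and does substantial work between steps. For one convex crisp objective, such a method needs only one step, since it can compute a minimizer and walk straight to it.

We answer the first question and show that the second has a computational obstruction. Under Assumption 3.5 below, the results are as follows.

(i) One monotone step always leads to a weakly Pareto optimal point (Theorem 4.1).

(ii) A monotone descent at all α-levels can be computed with polynomial work (Theorem 5.1).

(iii) For every fixed $k$, finding a descent with $k$ monotone or Armijo steps is PPAD-hard. Polynomial-time methods cannot guarantee $O(\log^\gamma(1/\varepsilon))$ steps for any $\gamma<1/2$, unless PPAD has quasi-polynomial algorithms (Theorem 5.2).

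For convex quadratics over a convex set, (iii) is matched up to the exponent of the logarithm (Theorem 5.8). Theorem 6.2 shows that (ii) fails if one assumes only a continuous gH-gradient.

Result (iii) is the main contribution. The proof of (i) adapts Negishi's fixed-point argument on welfare weights [14]. The point it produces is an analogue of a Lindahl outcome, whose description by indifference to scaling appears in Elliott and Golub [3]. Curves along which all utilities increase were studied by Schecter [17]. Result (ii) adds a line search to the ellipsoid method [8]. Since market equilibria are PPAD-hard to compute [1], hardness for $k=1$ is to be expected. For $k\ge2$, however, the last point need not be an equilibrium. The new ingredient is a construction that amplifies the hardness of the Pure-Circuit problem of Deligkas et al. [2] while preserving convexity.

Section 2 collects the background, and Section 3 defines descent at all levels. Section 4 gives the existence theorem and the algorithm. Section 5 proves the upper and lower bounds. Section 6 contains examples, Section 7 discusses the scope of the results, and Section 8 concludes.

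## 2. Preliminaries

Let $\mathfrak F$ be the set of fuzzy numbers. The α-cut of $\tilde u\in\mathfrak F$ is $[u_L^\alpha,u_R^\alpha]$, and the 0-cut is the closed support. We write $\tilde u\preceq\tilde v$ if $u_L^\alpha\le v_L^\alpha$ and $u_R^\alpha\le v_R^\alpha$ for all $\alpha\in[0,1]$. The gH-difference $[a,b]\ominus_{gH}[c,d]$ is the interval with endpoints $a-c$ and $b-d$. Norms without a subscript are Euclidean.

**Definition 2.1.** A function $\tilde{\mathcal H}:\mathbb R^m\to\mathfrak F$ is *gH-differentiable in all directions* if, for all $x,\vartheta\in\mathbb R^m$, the limits
$$D^\alpha(x;\vartheta)=\lim_{t\to0^+}\frac1t\odot\big(\tilde{\mathcal H}^\alpha(x+t\vartheta)\ominus_{gH}\tilde{\mathcal H}^\alpha(x)\big),\qquad\alpha\in[0,1],$$
exist and are the α-cuts of a fuzzy number.

The existence of the gH-gradient requires this only along the coordinate directions.

PPAD is the class of search problems introduced by Papadimitriou [15]. Its complete problems include the computation of Brouwer fixed points and of Nash equilibria.

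**Definition 2.2.** ([2]) An instance of *Pure-Circuit* consists of a finite set $V$ of wires and a set of gates, each wire being the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to every wire, subject to the following rules.

- NOT: if the input is 0 or 1, the output is its negation.
- NOR: if one of the two inputs is 1, the output is 0. If both are 0, the output is 1.
- PURIFY: at least one of the two outputs is 0 or 1. If the input is 0 or 1, both outputs equal it.

We write $a\to v$ if $a$ is an input of the gate with output $v$.

**Theorem 2.3.** ([2, Corollary 2.3]) *Pure-Circuit is PPAD-complete, even when all in-degrees and out-degrees of the relation $\to$ are at most 2.*

We shall use the Huber function
$$h(t)=\max_{|\tau|\le1}\Big(\tau t-\frac{\tau^2}2\Big)=\begin{cases}t^2/2,&|t|\le1,\\ |t|-1/2,&|t|\ge1.\end{cases}\tag{2.1}$$
It is convex and satisfies $h(t)\ge\max\{0,|t|-1/2\}$. Its derivative is 1-Lipschitz, and equals $\operatorname{sign}t$ for $|t|\ge1$.

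We also use a standard estimate. If $\varphi:\mathbb R\to\mathbb R$ has an $L$-Lipschitz derivative, then comparing $t$ with $t-\varphi'(t)/L$ gives
$$\varphi(t)\le\inf\varphi+\delta\ \Longrightarrow\ |\varphi'(t)|\le\sqrt{2L\delta}.\tag{2.2}$$

## 3. Fuzzy multiobjective optimization problem

We consider the problem
$$\min_{x\in\mathbb R^m}\ \big(\tilde{\mathcal H}_1(x),\dots,\tilde{\mathcal H}_n(x)\big),\qquad\tilde{\mathcal H}_i:\mathbb R^m\to\mathfrak F,\tag{3.1}$$
with a given initial point $x^0$. Let $\mathcal L$ be the set of all *level functions* $\mathcal H^\alpha_{i,L}$ and $\mathcal H^\alpha_{i,R}$.

**Definition 3.1.** A point $x$ is *weakly Pareto optimal* if there is no $z$ with $f(z)<f(x)$ for all $f\in\mathcal L$. Its *gap* is
$$\Gamma(x)=\sup_z\ \inf_{f\in\mathcal L}\big(f(x)-f(z)\big)\ge0.$$

This is the merit function of Tanabe et al. [18], applied to $\mathcal L$.

**Definition 3.2.** A step from $x$ to $x'$ is *monotone* if every level function is nonincreasing along the segment from $x$ to $x'$. A *test family* is a finite set $\{f_1,\dots,f_N\}\subseteq\mathcal L$ such that a step is monotone whenever $f_1,\dots,f_N$ are nonincreasing along it.

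**Proposition 3.3.**

(i) *If all objectives are gH-differentiable in all directions, the $2n$ endpoints of their 0-cuts form a test family.*

(ii) *If the level functions are piecewise affine in $\alpha$, with finitely many breakpoints that do not depend on $x$, the level functions at the breakpoints form a test family. In particular, triangular objectives have a test family with $N\le3n$.*

*Proof.* (i) Suppose that both 0-cut endpoints of an objective are nonincreasing along a segment with direction $\vartheta$. Then $\max D^0(x;\vartheta)\le0$ at every point $x$ of the segment except possibly the last. Let $f$ be an endpoint of the α-cut of that objective. Its difference quotients in the directions $\pm\vartheta$ stay bounded as $t\to0^+$, so $f$ is continuous along the segment. Its upper right Dini derivative is at most $\max D^\alpha(x;\vartheta)\le\max D^0(x;\vartheta)\le0$. Hence $f$ is nonincreasing.

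(ii) Every level function is a convex combination of two level functions at breakpoints. □

Monotonicity along the segment matters here. It is not enough to compare the two ends of a step.

**Example 3.4.** Let
$$\tilde{\mathcal H}(x)=(1,1,2)\odot\max\{x,0\}^2\oplus(1,2,2)\odot\min\{x,0\}^2.$$
This function is convex and satisfies Definition 2.1. Its 0-cut is $[x^2,2x^2]$. The step from $1$ to $-0.8$ lowers both endpoints of the 0-cut, but raises the 1-cut from $1$ to $1.28$.

**Assumption 3.5.** A test family $f_1,\dots,f_N$ is known. Its members are convex and continuously differentiable, and the set
$$P_0=\{x: f_i(x)\le f_i(x^0),\ i=1,\dots,N\}$$
is bounded.

Under this assumption, a step from $x$ to $x'$ is monotone exactly when
$$\nabla f_i(x')^T(x'-x)\le0\qquad(i=1,\dots,N).\tag{3.2}$$
In particular, the exact line search of vector optimization [10] produces monotone steps.

**Definition 3.6.** Let $\theta\in(0,1)$. A step from $x$ to $x'$ is a *θ-Armijo step* if
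$$f_i(x')\le f_i(x)+\theta\nabla f_i(x)^T(x'-x)\qquad(i=1,\dots,N).$$
A *$k$-step descent to accuracy $\varepsilon$* is a sequence $x^0,\dots,x^k$ in which every step is monotone or θ-Armijo, and $\Gamma(x^k)\le\varepsilon$.

For crisp objectives, this Armijo condition is the rule of [5] and of [13, (4.16)]. Null steps are allowed, and the directions are unrestricted.

## 4. Descent method for fuzzy multiobjective optimization

We first show that an ideal direction exists. We then describe a line search and an algorithm that do not need to find it.

### 4.1. Descent direction

For use in Theorem 5.8, the next statement allows a constraint set $\mathcal X$. Problem (3.1) is the case $\mathcal X=\mathbb R^m$.

**Theorem 4.1.** *Let $f_1,\dots,f_N$ be a convex, continuously differentiable test family. Let $\mathcal X\ni x^0$ be closed and convex, with $P_0\cap\mathcal X$ bounded. Then there is a monotone step from $x^0$ to a point $y$ that minimizes a convex combination of $f_1,\dots,f_N$ over $\mathcal X$. In particular, $y$ is weakly Pareto optimal in $\mathcal X$.*

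*Proof.* Fix $\delta>0$. For $\lambda$ in the unit simplex of $\mathbb R^N$, let $y(\lambda)$ minimize $\sum_i\lambda_if_i(x)+\delta\|x-x^0\|^2$ over $\mathcal X$. By strong convexity, $y(\lambda)$ is unique and continuous in $\lambda$. Put
$$\zeta_i(\lambda)=\nabla f_i(y(\lambda))^T(y(\lambda)-x^0)+2\delta\|y(\lambda)-x^0\|^2.$$
The optimality condition gives $\sum_i\lambda_i\zeta_i(\lambda)\le0$. Thus each $\lambda$ lies in the closed set $\{\zeta_i\le0\}$ for some $i$ with $\lambda_i>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma [9], these $N$ sets have a common point $\lambda^\delta$. With $y^\delta=y(\lambda^\delta)$, we have
$$\nabla f_i(y^\delta)^T(y^\delta-x^0)\le-2\delta\|y^\delta-x^0\|^2\qquad(i=1,\dots,N).\tag{4.1}$$
Hence $y^\delta$ lies in the compact set $P_0\cap\mathcal X$.

Let $(\lambda,y)$ be an accumulation point of $(\lambda^\delta,y^\delta)$ as $\delta\to0$. Then (4.1) gives (3.2) for the step from $x^0$ to $y$. Passing to the limit in
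$$\sum_i\lambda_i^\delta f_i(y^\delta)\le\sum_i\lambda_i^\delta f_i(x)+\delta\|x-x^0\|^2\qquad(x\in\mathcal X)\tag{4.2}$$
shows that $y$ minimizes $\sum_i\lambda_if_i$. □

**Remark 4.2.** For $\mathcal X=\mathbb R^m$, an approximate ideal step has a short description. Suppose that $P_0$ lies within distance $R$ of $x^0$, and that the gradients are bounded by $G$ and $L$-Lipschitz within distance $R+1$. Take $\delta=\varepsilon/(2R^2)$. By (4.2), the gap of $y^\delta$ with respect to the test family is at most $\varepsilon/2$.

If $\|y^\delta-x^0\|\le\varepsilon/(2G)$, then $\Gamma(x^0)\le\varepsilon$ already. Otherwise the left sides of (4.1) are at most $-\delta\varepsilon^2/(2G^2)$. In that case $y^\delta$ can be rounded, with a number of bits polynomial in $m$ and in the logarithms of $R,G,L,1/\varepsilon$, to give a monotone step to accuracy $\varepsilon$.

### 4.2. Step length

Let $B\supseteq P_0$ be the closed ball with centre $x^0$ and radius $R$. Let the test functions be $G$-Lipschitz on $B$. Fix $0<\varepsilon\le GR$ and put $\rho=\varepsilon/(4GR)$. An *evaluation* returns $\nabla f_1,\dots,\nabla f_N$ at one point.

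**Lemma 4.3.** *Given $x,y\in B$, at most $1+\lceil\log_2(1/\rho)\rceil$ evaluations produce a point $x^+\in[x,y]$ and an index $i$ such that the step from $x$ to $x^+$ is monotone and $f_i(x^+)\le f_i(y)+\varepsilon/2$.*

*Proof.* Write $x_s=x+s(y-x)$. If the step to $y$ satisfies (3.2), take $x^+=y$ and any $i$.

Otherwise, bisect $[0,1]$. Maintain an interval $[a,b]$ such that the step to $x_a$ is monotone and $\nabla f_i(x_b)^T(y-x)>0$ for some $i$. Stop when $b-a\le\rho$, and return $x^+=x_a$ with this index $i$. By convexity, $f_i(x_b)\le f_i(y)$. Also $f_i(x_a)\le f_i(x_b)+2RG\rho=f_i(x_b)+\varepsilon/2$. □

**Algorithm 1.** Monotone descent for problem (3.1)

1. Set $x=x^0$, $E=B$ and $M=\lfloor2m(m+1)\ln(1/\rho)\rfloor+1$. Perform Steps 2–4 $M$ times, then return $x$.
2. Let $y$ be the centre of $E$. If $y\notin B$, set $a=y-x^0$ and go to Step 4.
3. Apply Lemma 4.3 to obtain $x^+$ and $i$. Set $x=x^+$ and $a=\nabla f_i(y)$. If $a=0$, return $x$.
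4. Replace $E$ by the ellipsoid of least volume containing $\{z\in E:a^T(z-y)\le0\}$.

## 5. Performance analysis of descent methods

### 5.1. Convergence analysis

**Theorem 5.1.** *Under Assumption 3.5, Algorithm 1 makes $O(m^2\log(1/\rho))$ monotone steps and returns a point $\bar x$ with $\Gamma(\bar x)\le\varepsilon$. In particular, $\tilde{\mathcal H}_i(\bar x)\preceq\tilde{\mathcal H}_i(x^0)$ for every $i$. It uses $O(m^2\log^2(1/\rho))$ evaluations, and a number of further real arithmetic operations polynomial in $m$, $N$ and $\log(1/\rho)$.*

*Proof.* All steps are monotone by Lemma 4.3. If the algorithm stops in Step 3, then $f_i(\bar x)\le\min f_i+\varepsilon/2$, so $\Gamma(\bar x)\le\varepsilon/2$.

Otherwise, suppose that $\Gamma(\bar x)>\varepsilon$. Then some $z^*$ satisfies $f_i(z^*)<f_i(\bar x)-\varepsilon$ for all $i$, and $z^*\in P_0\subseteq B$. On the ball $B'=z^*+\rho(B-z^*)\subseteq B$ we have $f_i<f_i(\bar x)-\varepsilon/2$ for all $i$.

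A cut from Step 2 removes no point of $B$. A point $z$ removed by a cut from Step 3 satisfies
$$f_i(z)>f_i(y)\ge f_i(x^+)-\varepsilon/2\ge f_i(\bar x)-\varepsilon/2.$$
Hence $B'$ lies in the last ellipsoid. Each update costs $O(m^2)$ operations and multiplies the volume by at most $e^{-1/(2m+2)}$ [8]. Therefore $\rho^m\le e^{-M/(2m+2)}$, contrary to the choice of $M$. The counts follow from Lemma 4.3. □

Thus, for objectives that are gH-differentiable in all directions, Algorithm 1 descends at every α-level while reading only the 0-cuts.

### 5.2. Complexity analysis

We now show that an efficient method cannot come close to the single step of Theorem 4.1. The objectives in this subsection are given by explicit formulas with rational coefficients.

**Theorem 5.2.** *Fix $\theta\in(0,1)$, and consider problems (3.1) that satisfy Assumption 3.5 and $\Gamma(x^0)\le1$.*

(i) *For every fixed $k\ge1$, finding a $k$-step descent to accuracy $\varepsilon$ is PPAD-hard, even when $1/\varepsilon$ is polynomial in the size of the input.*

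(ii) *Let $0<\gamma<1/2$. Suppose that an algorithm runs in time polynomial in the input size and $1/\varepsilon$, and always finds a descent to accuracy $\varepsilon$ with $O(\log^\gamma(1/\varepsilon))$ steps. Then every problem in PPAD can be solved in quasi-polynomial time.*

*Both statements hold for crisp objectives. They also hold for a single fuzzy objective whose level functions are piecewise affine in $\alpha$. The number of objectives, or of breakpoints, is part of the input.*

The idea is as follows. The objectives are the leaves of a tree of depth $F^2$, and each internal node holds a copy of a Pure-Circuit instance. A nearly optimal point determines a trial assignment at each node. If the assignment is wrong, some child either suffers a loss, or is displaced by a constant amount while gaining only $O(F)$. Along a branch of such displacements, an objective is displaced by about $F^2$ and gains only about $F^3$. The next lemma shows that $k$ steps would force it to gain about $F^4/k$.

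**Lemma 5.3.** *Let $f$ be a test function with $f(0)=0$. Suppose that $f-\kappa q^2$ is convex, where $q$ is linear and $\kappa>0$. If $y$ is reached from $0$ by $k$ monotone or θ-Armijo steps, then*
$$f(y)\le-\frac{\theta\kappa}{k}\,q(y)^2.$$

*Proof.* For all $a,b$,
$$f(b)\ge f(a)+\nabla f(a)^T(b-a)+\kappa q(b-a)^2.\tag{5.1}$$
Consider a step from $x$ to $x'$, and put $d=f(x)-f(x')$ and $Q=\kappa q(x'-x)^2$. For a monotone step, (5.1) with $a=x'$ and $b=x$, together with (3.2), gives $d\ge Q$. For an Armijo step, (5.1) with $a=x$ and $b=x'$ gives
$$d\ge-\theta\nabla f(x)^T(x'-x)\ge\theta(d+Q).$$
In both cases $d\ge\theta Q$. Summing over the steps and applying the Cauchy–Schwarz inequality completes the proof. □

Fix a Pure-Circuit instance as in Theorem 2.3. For each wire $v$, define an affine function $\ell_v$ of $r\in\mathbb R^V$ according to the gate whose output is $v$:

- NOT with input $a$: $\ell_v(r)=-2r_a$.
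- NOR with inputs $a,b$: $\ell_v(r)=-2(r_a+r_b+1)$.
- PURIFY with input $a$ and outputs $v,v'$: $\ell_v(r)=4r_a+2$ and $\ell_{v'}(r)=4r_a-2$.

All coefficients have modulus at most 4, and $|\ell_v(r)|\le4\|r\|_\infty+2$. The *rounding* of $r$ assigns to $v$ the value 1 if $r_v\ge3/4$, the value 0 if $r_v\le-3/4$, and $\bot$ otherwise. Put $J=V\times\{-1,1\}$.

**Lemma 5.4.** *If $\|r\|_\infty\le5/4$ and the rounding of $r$ is not a solution, then some $(v,\sigma)\in J$ satisfies $\sigma\ell_v(r)\ge1$ and $\sigma r_v<3/4$.*

*Proof.* Suppose not. Then a wire is rounded to 1 whenever $\ell_v\ge1$, and to 0 whenever $\ell_v\le-1$. We check that every gate is satisfied.

For NOT, input 1 gives $\ell_v\le-3/2$, and input 0 gives $\ell_v\ge3/2$. For NOR, an input 1 gives $\ell_v\le-2(3/4-5/4+1)=-1$, and two inputs 0 give $\ell_v\ge1$. For PURIFY, input 1 gives $\ell_v,\ell_{v'}\ge1$, and input 0 gives $\ell_v,\ell_{v'}\le-1$. For any input, $\ell_v\ge2$ or $\ell_{v'}\le-2$. Thus the rounding is a solution, a contradiction. □

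Let $F\ge1$ be an integer, and put
$$A=10^5,\qquad\mu=20AF.$$
A *block* is a vector $b=(u,z,r,e)\in(\mathbb R^V)^4$. For $j=(v,\sigma)\in J$, define the displacement $\xi_j(b)=\sigma z_v$ and the loss
$$\begin{aligned}\psi_j(b)={}&-\sigma u_v+h(u_v/F)+\tfrac12z_v^2+\tfrac12\big(z_v-\ell_v(r)\big)^2-\tfrac12\ell_v(0)^2\\&+A\big(\tfrac12r_v^2-\sigma Fr_v\big)+100\,h(e_v)-\sum_{a\to v}e_a.\end{aligned}\tag{5.2}$$
Note that $\psi_j(0)=0$.

**Lemma 5.5.** *Let $\omega_j>0$ for $j\in J$, and let $\Psi=\sum_j\omega_j\psi_j$. Suppose that $\Psi(b)\le\inf\Psi+10^{-4}\min_j\omega_j$. Then either the rounding of $r$ is a solution, or some $j\in J$ satisfies*
$$\psi_j(b)+\mu\,\xi_j(b)\ge\mu/10.\tag{5.3}$$

*Proof.* Put $W_v=\omega_{v,1}+\omega_{v,-1}$ and $p_v=F(\omega_{v,1}-\omega_{v,-1})/W_v$. Up to an additive constant,
$$\begin{aligned}\Psi=\sum_vW_v\Big[&h(u_v/F)-p_vu_v/F+\tfrac12z_v^2+\tfrac12(z_v-\ell_v(r))^2\\&+A(\tfrac12r_v^2-p_vr_v)+100\,h(e_v)-\sum_{a\to v}e_a\Big].\end{aligned}$$
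We apply (2.2) to one variable at a time, with $\delta=10^{-4}W_v$. For the variables $u_v/F$, $z_v$ and $e_v$, the Lipschitz constants are $W_v$, $2W_v$ and $100W_v$. Using $|h'|\le1$, we obtain
$$|h'(u_v/F)-p_v|\le0.02,\qquad|2z_v-\ell_v(r)|\le0.02,\qquad\sum_{c:\,v\to c}W_c\le101\,W_v.\tag{5.4}$$

The derivative with respect to $r_v$ is
$$AW_v(r_v-p_v)+\sum_{c:\,v\to c}W_c\big(\ell_c(r)-z_c\big)\frac{\partial\ell_c}{\partial r_v}.$$
By (5.4), its Lipschitz constant in $r_v$ is at most $(A+16\cdot101)W_v\le2AW_v$, and $|\ell_c(r)-z_c|\le2(1+\|r\|_\infty)$. Hence (2.2) gives
$$|r_v-p_v|\le2\sqrt{10^{-4}/A}+\frac{808}{A}(1+\|r\|_\infty)\le0.01\,(1+\|r\|_\infty).$$
Since $|p_v|\le1.02$, it follows that
$$\|r\|_\infty\le1.05,\qquad\|r-p\|_\infty\le0.03,\qquad\|z\|_\infty\le4.\tag{5.5}$$

Put $\bar e=\max\{0,\max_ve_v\}$. In-degrees are at most 2 and $\ell_v(0)^2\le4$. So (5.2) and (5.5) give, for all $(v,\sigma)\in J$,
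$$\psi_{v,\sigma}(b)\ge-\sigma u_v+100\,h(e_v)-2\bar e-1.5AF.\tag{5.6}$$

*Case 1: $\bar e>\mu/10$.* Choose $v$ with $e_v=\bar e$, and $\sigma$ with $\sigma u_v\le0$. Then
$$\psi_{v,\sigma}+\mu\xi_{v,\sigma}\ge98\bar e-50-1.5AF-4\mu\ge\mu/10.$$

*Case 2: $\bar e\le\mu/10$.* Suppose that the rounding of $r$ is not a solution, and take $(v,\sigma)$ from Lemma 5.4. By (5.4) and (5.5), $\sigma z_v\ge0.4$ and $\sigma h'(u_v/F)<0.8$. The latter implies $\sigma u_v\le F$. Therefore
$$\psi_{v,\sigma}+\mu\xi_{v,\sigma}\ge-F-0.2\mu-1.5AF+0.4\mu\ge\mu/10.\qquad□$$

We now build the tree. Put $T=F^2$, $\kappa=1/12$ and $N=|J|^T$. The internal nodes are the words $\nu$ over $J$ of length $|\nu|<T$. The leaves are the $N$ words of length $T$. The decision vector $x$ consists of one vector $(s_\nu,z_\nu,r_\nu,e_\nu)\in(\mathbb R^V)^4$ for each internal node, so $m\le4N$.

Define linear functions of $x$ by
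$$q_\emptyset=0,\qquad q_{\nu j}=q_\nu+\sigma z_{\nu,v}\quad\text{for }j=(v,\sigma).$$
With $c_t=\kappa\big(2-(t+1)/T\big)$, attach to each internal node the block
$$b_\nu(x)=\big(s_\nu-2c_{|\nu|}\,q_\nu z_\nu,\ z_\nu,\ r_\nu,\ e_\nu\big).\tag{5.7}$$
The functions $q_\nu$ depend only on the $z$ variables. Hence $x\mapsto(b_\nu(x))_\nu$ is a bijection of $\mathbb R^m$ onto itself.

For a leaf $i=j_1\cdots j_T$, let $\nu_t=j_1\cdots j_t$ and define
$$g_i(x)=\sum_{t=0}^{T-1}\psi_{j_{t+1}}\big(b_{\nu_t}(x)\big),\qquad\bar g=\frac1N\sum_ig_i,\qquad f_i=g_i+\bar g.\tag{5.8}$$
The objectives are the functions $f_i$, and the initial point is $x^0=0$. Although (5.7) is a nonlinear change of variables, the objectives are convex.

**Lemma 5.6.** *The functions $f_i$ are continuously differentiable, vanish at $0$, and have the following properties.*

(i) *$f_i-\kappa q_i^2$ is convex.*

(ii) *$\bar g\ge-3T$ and $\Gamma(0)\le6T$. The set $P_0$ lies in a ball of radius polynomial in $N$.*

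*Proof.* The first two assertions are immediate from (5.2), (5.7) and (5.8).

(i) Fix a leaf $i$ and write $q_t=q_{\nu_t}$. If $j_{t+1}=(v,\sigma)$, write $s_t=s_{\nu_t,v}$ and $z_t=z_{\nu_t,v}$. Since $q_{t+1}=q_t+\sigma z_t$, the first term of (5.2) becomes
$$-\sigma(s_t-2c_tq_tz_t)=-\sigma s_t+c_t\big(q_{t+1}^2-q_t^2-z_t^2\big).$$
We have $q_0=0$, $c_{T-1}=\kappa$ and $c_{t-1}-c_t=\kappa/F^2$. Summation by parts gives
$$\sum_{t=0}^{T-1}c_t(q_{t+1}^2-q_t^2)=\kappa q_T^2+\kappa\sum_{t=0}^{T-1}(q_t/F)^2.$$
Thus $g_i-\kappa q_i^2$ is a sum of convex functions of affine forms in $x$, and of the $T$ terms
$$h\Big(\frac{s_t-2c_tq_tz_t}{F}\Big)+\kappa\Big(\frac{q_t}F\Big)^2+\Big(\frac12-c_t\Big)z_t^2.$$
By (2.1), with $a=q_t/F$, such a term equals
$$\max_{|\tau|\le1}\Big[\frac{\tau s_t}F-\frac{\tau^2}2+\kappa a^2-2\tau c_t\,az_t+\Big(\frac12-c_t\Big)z_t^2\Big].$$
As $0<c_t\le1/6$, we have $\tau^2c_t^2\le1/36\le\kappa(1/2-c_t)$. So each bracket is a convex quadratic function of $x$, and the maximum is convex. It follows that $g_i-\kappa q_i^2$ is convex. Then $\bar g$ is convex as well, which proves (i).

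(ii) Let $\bar\psi$ be the average of the $\psi_j$ over $J$. The terms containing $\sigma$ cancel in this average. Out-degrees are at most 2, and $100h(e)-2|e|\ge h(e)-1$. Hence
$$\bar\psi(b)\ge-3+\frac1{|V|}\sum_v\Big[h(u_v/F)+\tfrac12z_v^2+\tfrac12r_v^2+h(e_v)\Big].$$
Moreover $\bar g=\sum_\nu|J|^{-|\nu|}\bar\psi(b_\nu)$, and the coefficients sum to $T$. This gives $\bar g\ge-3T$.

The average of the $f_i$ is $2\bar g$. Thus $\Gamma(0)\le6T$, and $\bar g\le0$ on $P_0$. On $P_0$, each of the nonnegative terms in the bracket is therefore at most $3TN$, for every block. Since $T\le N$, all block coordinates are polynomially bounded in $N$. By (5.7), so are the coordinates of $x$. □

**Proposition 5.7.** *Let $y$ be the last point of a $k$-step descent to accuracy $\varepsilon_0=10^{-4}/N$ for the objectives (5.8). If $F\ge2\cdot10^8\,k/\theta$, then for some internal node $\nu$ the rounding of the component $r_\nu$ of $y$ solves the Pure-Circuit instance.*

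*Proof.* Since $\Gamma(y)\le\varepsilon_0$, the convex set
$$\big\{(f_i(x)-f_i(y)+\varepsilon_0)_i:x\in\mathbb R^m\big\}+\mathbb R^N_+$$
does not meet the open negative orthant. By separation, there is $\lambda$ in the unit simplex such that $y$ minimizes $\sum_i\lambda_if_i$ to within $\varepsilon_0$. By (5.8),
$$\sum_i\lambda_if_i=\sum_i\Big(\lambda_i+\frac1N\Big)g_i=\sum_\nu\sum_{j\in J}\omega_{\nu j}\,\psi_j(b_\nu).$$
Here $\omega_{\nu j}\ge1/N$ is the sum of $\lambda_i+1/N$ over the leaves that begin with $\nu j$.

The blocks can be varied independently, because (5.7) is a bijection. So each $b_\nu(y)$ minimizes $\sum_j\omega_{\nu j}\psi_j$ to within $\varepsilon_0$, and Lemma 5.5 applies at every internal node.

Suppose that no rounding is a solution. Starting at the root, choose at each node a child that satisfies (5.3). Summing along this branch gives a leaf $i$ with
$$g_i(y)+\mu q_i(y)\ge T\mu/10.$$
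Since $\bar g\ge-3T$ and $\mu\ge60$, Lemmas 5.3 and 5.6 yield
$$\frac{T\mu}{20}\le f_i(y)+\mu q_i(y)\le\mu q_i(y)-\frac{\theta}{12k}\,q_i(y)^2\le\frac{3k\mu^2}{\theta}.$$
With $T=F^2$ and $\mu=20AF$, this says that $F\le1200Ak/\theta=1.2\cdot10^8\,k/\theta$, a contradiction. □

*Proof of Theorem 5.2.* The instance (5.8) can be written down in time polynomial in $N=(2|V|)^{F^2}$, and it satisfies Assumption 3.5 by Lemma 5.6. Divide the objectives by $6T$, and take $\varepsilon=\varepsilon_0/(6T)$. Then $\Gamma(0)\le1$, and the admissible steps do not change. Given a descent, all roundings can be tested in polynomial time.

(i) Take $F=\lceil2\cdot10^8k/\theta\rceil$. This is a constant, so $N$ and $1/\varepsilon$ are polynomial in $|V|$. Proposition 5.7 and Theorem 2.3 give the result.

(ii) We have $\log(1/\varepsilon)=O(F^2\log|J|)$. The algorithm therefore returns $k\le CF^{2\gamma}\log^\gamma|J|$ steps, for a constant $C$. Take
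$$F=\big\lceil C'(\log|J|)^{\gamma/(1-2\gamma)}\big\rceil.$$
For a large enough constant $C'$, the hypothesis of Proposition 5.7 holds. Also $\log N=O\big((\log|J|)^{1/(1-2\gamma)}\big)$. Hence Pure-Circuit is solved in quasi-polynomial time.

It remains to pass to one fuzzy objective. Number the leaves $1,\dots,N$, and let $B\supseteq P_0$ be a ball of polynomial radius centred at $0$. Since $h$ is Lipschitz, each $f_i$ has at most quadratic growth. So there is an integer $K$, polynomial in $N$, with $2|f_i(x)|\le K(1+\operatorname{dist}(x,B)^2)$ for all $x$ and $i$. The functions
$$\hat f_i(x)=f_i(x)+iK\big(1+\operatorname{dist}(x,B)^2\big)$$
are convex and continuously differentiable, and $\hat f_1\le\dots\le\hat f_N$ everywhere.

Assign the nested intervals $[\hat f_l(x),\hat f_{N+1-l}(x)]$, $1\le l\le N/2$, to equally spaced levels from 0 to 1, and interpolate linearly in $\alpha$. This defines one fuzzy objective with test family $\{\hat f_i\}$.

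We have $\hat f_i(x)-\hat f_i(0)\ge f_i(x)$, with equality of values and gradients on $B$. Thus the two problems have the same set $P_0$ and the same admissible steps in it. They also have the same gap on $P_0$, because a point that improves on a point of $P_0$ lies in $P_0$. Every admissible step lowers or preserves all test functions, so the descents of the two problems coincide. □

By Theorem 4.1 and Remark 4.2, each of these instances has a one-step solution of polynomial bit length. The obstruction is therefore purely computational.

For quadratic objectives, the lower bound is close to an upper bound that does not depend on $m$ or $N$.

**Theorem 5.8.** *Let $f_1,\dots,f_N$ be crisp convex quadratic objectives on a closed convex set $\mathcal X\ni x^0$, with steps and gaps taken in $\mathcal X$. Suppose that $P_0\cap\mathcal X$ is bounded, $\Gamma(x^0)\le1$ and $0<\varepsilon\le1$.*

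(i) *A descent to accuracy $\varepsilon$ with at most $\lceil\log_{4/3}(2/\varepsilon)\rceil$ steps is obtained by solving one convex program to accuracy $\varepsilon/2$ at each iterate. Its steps are both monotone and $\frac12$-Armijo.*

(ii) *Both conclusions of Theorem 5.2 hold for this class, with $\mathcal X$ given by explicit continuously differentiable convex inequalities.*

*Proof.* (i) At $x$, find $y\in\mathcal X$ with $d=\min_i(f_i(x)-f_i(y))\ge\Gamma(x)-\varepsilon/2$. If $d\le\varepsilon/2$, then $\Gamma(x)\le\varepsilon$ and we stop. Otherwise $d\ge\Gamma(x)/2$, and we move to $x^+=(x+y)/2$.

As $f_i$ is quadratic, $\nabla f_i(x^+)^T(y-x)=f_i(y)-f_i(x)<0$, so the step is monotone. The Armijo inequality then follows from
$$f_i(x^+)-f_i(x)=\tfrac12\big(\nabla f_i(x)+\nabla f_i(x^+)\big)^T(x^+-x).$$
By convexity, every objective decreases by at least $d/2$. Hence $\Gamma(x^+)\le\frac34\Gamma(x)$. A step is taken only while $\Gamma(x)>\varepsilon/2$, which gives the bound.

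(ii) Let $f_i$ be as in (5.8), and introduce variables $\eta\in\mathbb R^N$. Starting from the origin, minimize the quadratics $\kappa q_i(x)^2+\eta_i$ over
$$\mathcal X=\big\{(x,\eta):\eta_i\ge f_i(x)-\kappa q_i(x)^2,\ i=1,\dots,N\big\}.$$
By Lemma 5.6, $\mathcal X$ is convex, the initial sublevel set is bounded, and the initial gap is at most $6T$.

Let $(y,\eta)$ end a $k$-step descent to accuracy $\varepsilon_0$. Lemma 5.3 gives
$$f_i(y)\le\kappa q_i(y)^2+\eta_i\le-\theta\kappa\,q_i(y)^2/k.$$
Every value vector $(f_i(x))_i$ is attained on $\mathcal X$. So the first inequality also shows that $y$ has gap at most $\varepsilon_0$ for (5.8). These are the only properties of $y$ used in the proof of Proposition 5.7. Rescaling and choosing $F$ as before completes the proof. □

## 6. Examples

We give two examples built from separable quadratics with fuzzy coefficients, as in [13, Example 3.5]. Both have the form
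$$\tilde{\mathcal H}(x)=\tilde a\odot x_1^2\oplus\tilde b\odot x_2^2\oplus(-2p^Tx),\qquad x^0=(1,1),\tag{6.1}$$
where $p\in\mathbb R^2$ and the fuzzy numbers $\tilde a,\tilde b$ have support $[1,2]$. All level functions are strongly convex. The gH-gradient exists and is continuous, with components $2x_1\odot\tilde a\oplus(-2p_1)$ and $2x_2\odot\tilde b\oplus(-2p_2)$.

**Example 6.1.** Let $\tilde a=\tilde b=(1,\frac32,2)$ and $p=\frac32(1-\eta,1+\eta)$, with $0<\eta<1/3$. The level functions are
$$f_t(x)=t\|x\|^2-2p^Tx=t\|x-p/t\|^2-\|p\|^2/t,\qquad1\le t\le2.$$
Let $x'$ be the projection of $x$ onto the segment $S=\{p/t:1\le t\le2\}$. The projection inequality gives
$$f_t(x)-f_t(x')\ge\|x-x'\|^2\qquad(1\le t\le2).\tag{6.2}$$
Since $x^0\notin S$, the point $x^0$ is not weakly Pareto optimal.

However, the components of the gH-gradient at $x^0$ have the 0-cuts $[-1+3\eta,1+3\eta]$ and $[-1-3\eta,1-3\eta]$. Both contain 0 in their interior. So $x^0$ is Pareto critical in the sense of [13], and the algorithm of [13] stops there when $\alpha=0$. Convexity and a continuous gH-gradient are therefore not enough for the conclusion of [13, Proposition 3.8]. This is why we measure accuracy by $\Gamma$.

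A perturbation of this example shows that Theorem 5.1 needs a known test family.

**Theorem 6.2.** *Consider a deterministic algorithm that knows $p$ and learns $\tilde a,\tilde b$ by querying their α-cuts. Suppose that, for every problem (6.1), it returns $x$ with $\tilde{\mathcal H}(x)\preceq\tilde{\mathcal H}(x^0)$ and $\Gamma(x)\le\varepsilon$. Then it queries at least $\lfloor1/(84\sqrt\varepsilon)\rfloor$ levels on some such problem.*

*Proof.* Put $\eta=3\sqrt\varepsilon$. We may assume that the claimed bound is positive, so that $\eta\le1/28$. Run the algorithm on Example 6.1, and let $x$ be its output.

By (6.2), $x$ is within $\eta/3$ of a point $c(1-\eta,1+\eta)$ with $c\ge3/4$. Hence $x_2-x_1\ge\eta$ and $x_1+x_2\ge1$, so $x_2^2-x_1^2\ge\eta$.

The function $\Delta(t)=f_t(x)-f_t(x^0)$ is affine and nonpositive on $[1,2]$, and
$$\Delta(3/2)\ge-\tfrac32\|x^0-\tfrac23p\|^2=-3\eta^2.$$
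Therefore $\Delta(t)=2\Delta(3/2)-\Delta(3-t)\ge-6\eta^2$ on $[1,2]$.

Parametrize the levels by $t=1+\alpha/2$. The interval $[1,3/2]$ contains $\lfloor1/(28\eta)\rfloor$ disjoint open intervals of length $14\eta$. If the algorithm makes fewer queries, it misses one of them. Let $\tau$ be its midpoint, and put $\phi(t)=\max\{0,7\eta-|t-\tau|\}$.

Change the left endpoints of $\tilde a$ and $\tilde b$ to $t-\phi(t)$ and $t+\phi(t)$. Both are continuous and nondecreasing, so they still define fuzzy numbers. No answer changes, and the algorithm returns the same $x$. At the level $\tau$, the left endpoint of the new objective at $x$ exceeds its value at $x^0$ by
$$\Delta(\tau)+7\eta(x_2^2-x_1^2)\ge\eta^2>0.$$
This contradicts $\tilde{\mathcal H}(x)\preceq\tilde{\mathcal H}(x^0)$. □

## 7. Discussion

### 7.1. Comparison with existing methods

Theorem 5.1 bounds the iteration count for a method that descends at all α-levels. It is polynomial in $\log(1/\varepsilon)$ and involves no condition number. Theorem 5.2 applies to every efficiently computable choice of directions, provided that the steps are monotone or satisfy Definition 3.6. Second-order information, memory and auxiliary convex programs cannot avoid it.

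### 7.2. Role of the α-levels

The membership levels matter in two ways. Even when their breakpoints are known, the levels of a single objective make short descent hard to compute, whereas one convex crisp objective needs only one step. When the shapes are unknown, the form of differentiability is decisive. Under Definition 2.1 the 0-cuts are enough, while a continuous gH-gradient alone leaves $\Omega(\varepsilon^{-1/2})$ levels to inspect.

### 7.3. Limitations

The lower bound concerns the two step rules of Section 3. Merely finding a nearly optimal point that is no worse than $x^0$ for the test functions is a convex program. Step rules that ask for the same decrease from all objectives, such as that of [4], are not covered.

The constants in the reduction are very large, and the number of test functions grows with the instance. The result is asymptotic, and says nothing about a fixed number of triangular objectives. All positive results assume convexity.

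## 8. Conclusion

Under Assumption 3.5, a fuzzy multiobjective problem can be solved to any accuracy by descent at all α-levels with polynomial work, and a single exact descent step always exists. Yet computing a descent with any fixed number of monotone or Armijo steps is PPAD-hard.

Two questions remain. For quadratics over a convex set, what is the exact exponent of $\log(1/\varepsilon)$, between $1/2$ and $1$? For general convex objectives, can a polynomial-time method use a number of steps that is polylogarithmic in all parameters?
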